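\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[sf,bf,compact]{titlesec}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{dataassumption}[theorem]{Data Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\op}{\mathrm{op}}

\title{A Short Proof of Well-posedness for Elliptic Bayesian\\
Inverse Problems on Compact Metric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

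\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the well-posedness theorem of
Bolin, Li, and Sanz-Alonso for Bayesian inversion on compact metric graphs. The
unknown is the function $u$ in $(\kappa^2-\nabla\cdot(e^u\nabla))^\beta p=f$,
with constant $\kappa>0$, $\beta\ge1$, $f\in L^2$, and standard Kirchhoff vertex
conditions. The data are finitely many bounded linear functionals of $p\in H^1$
with additive nondegenerate Gaussian noise. We show that the posterior is well
defined and locally Lipschitz in the data, in Hellinger distance, for every Borel
prior on $H^1$. This includes Whittle--Mat\'ern priors of order $\alpha>3/4$. The
proof uses one energy estimate, polynomial approximation, and the Lipschitz
continuity of the Gaussian function. One further lemma gives their stability
bounds for the forward map, with smaller exponents that do not depend on $\beta$.
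\end{abstract}

\noindent\textbf{Keywords:} Bayesian inversion; quantum graphs; fractional
powers; Hellinger distance; energy estimates

\section{Introduction}\label{sec:intro}

Diffusion along a network of roads, pipes, or wires can be described by a
differential equation on a metric graph. The conductivity of the network is often
unknown and has to be inferred from a few noisy measurements. We consider this
inverse problem for the equation $(\kappa^2-\nabla\cdot(e^u\nabla))^\beta p=f$ on
a compact metric graph $\Gamma$, with standard Kirchhoff conditions, constant
$\kappa>0$, $\beta\ge1$, and $f\in L^2(\Gamma)$. The log-conductivity $u$ is to be
recovered from finitely many bounded linear observations of $p\in H^1(\Gamma)$,
corrupted by nondegenerate Gaussian noise.

The Bayesian solution is the posterior distribution of $u$. Following
\cite{Stuart}, the problem is called \emph{well posed} if the posterior exists and
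is a locally Lipschitz function of the data in Hellinger distance. Bolin, Li, and
Sanz-Alonso \cite[Theorem~4.7]{BLS} obtain this property for the Whittle--Mat\'ern
priors of \cite{BSW,BKKS} with regularity parameter $\alpha>1$. They first derive
growth and Lipschitz bounds for the forward map $u\mapsto p$
\cite[Theorem~4.1]{BLS}. For $\beta>1$, this takes a Weyl law with explicit
dependence on $u$, a perturbation bound for eigenvalues, gradient bounds for
eigenfunctions, and a termwise comparison of two eigenfunction expansions. They
then verify four conditions on the likelihood and invoke the theory of \cite{DS},
which rests on Fernique's theorem.

Several earlier works suggest other routes. For fractional problems of order in
$(0,1)$ on Euclidean domains, Garc\'ia Trillos and Sanz-Alonso \cite{GTSA} reduce
well-posedness to continuity and prior square-integrability of the forward model.
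They prove continuity by perturbing eigenpairs, and also through an extension
problem. Sprungk \cite{Sprungk} proves Lipschitz stability in Hellinger distance
for square-integrable potentials. Latz \cite{Latz} needs only a measurable forward
model when the noise is Gaussian, and concludes continuity in the data. Closest to
our treatment of the posterior is the work of Lanthaler, Mishra, and Weber
\cite[Section~4]{LMW}, who use Lipschitz continuity of the noise density to obtain
Lipschitz dependence on the data without stability of the forward problem.

We give a direct proof of \cite[Theorem~4.7]{BLS} in three steps.
\begin{enumerate}
\item The usual energy estimate, as in \cite{DS,BLS} but with two different source
terms, shows that the elliptic solution operator is norm continuous in $u$.
\item Powers of that operator are then continuous in $u$ by the Weierstrass
approximation theorem, and hence so is the forward map. This is the classical
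argument for continuity of the functional calculus; cf.\
\cite[Theorem~VIII.20]{RS}.
\item The square root of a Gaussian likelihood is Lipschitz in the data, uniformly
in $u$. Normalizing it in $L^2$ of the prior gives the Hellinger bound. This is
the idea of \cite{LMW}, applied to the square root of the density.
\end{enumerate}
The proof needs no perturbation theory for eigenpairs, no extension problem, and
no moment bound on the forward model, so Fernique's theorem is not used either. It
applies to every Borel prior on $H^1(\Gamma)$. In particular it covers
$\alpha>3/4$, and thus the value $\alpha=1$ used in the experiments of \cite{BLS}.

The quantitative bounds on the forward map are of independent interest, and we
prove them with one more lemma. It compares two heat flows by Duhamel's argument
and then averages over time. Both devices are standard: see \cite{CQHZ} for the
stability of diffusion semigroups under changes of coefficients, \cite{CHW} for
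its transfer to fractional operators by subordination, and \cite{ST} for semigroup
formulas for fractional powers. They replace the exponents $\beta$ and $\beta+2$
of \cite[Theorem~4.1]{BLS} by $1/2$ and $3/2$. That theorem also asserts that its
constant decreases in $\beta$. We prove this for $\kappa\ge1$ and show that it
fails for $\kappa<1$. Our contribution is the short combined argument and its
sharper conclusions; the individual tools are not new.

Sections~\ref{sec:background} and~\ref{sec:formulation} fix the notation and set
up the inverse problem. The results are stated and proved in
Section~\ref{sec:theory}, and Section~\ref{sec:conclusions} discusses their scope.

\section{Background}\label{sec:background}

We collect here the textbook facts on function spaces and operators that the
proofs use; see \cite{BK} for a general account.

\subsection{Metric Graphs and Function Spaces}

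A \emph{compact metric graph} $\Gamma$ consists of a finite set $E$ of edges, each
identified with an interval $[0,\ell_e]$ of finite positive length, glued at their
endpoints. Functions are real valued, and integrals and derivatives are taken edge
by edge. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner
product and norm of $L^2(\Gamma)$, $\|\cdot\|_\infty$ for the norm of
$L^\infty(\Gamma)$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\op}$ for
the operator norm on $L^2(\Gamma)$ or $\R^m$.

The space $H^1(\Gamma)$ consists of the continuous functions on $\Gamma$ that are
$H^1$ on each edge, with $\|v\|_{H^1(\Gamma)}^2=\|v\|_2^2+\|v'\|_2^2$. It is a
separable Hilbert space, dense in $L^2(\Gamma)$, and its dual is denoted by
$H^{-1}(\Gamma)$. By the Rellich and Sobolev theorems on each interval, it embeds
compactly in $L^2(\Gamma)$, and there is $C_\Gamma\ge1$ such that
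\begin{equation}\label{eq:sobolev}
\|v\|_\infty\le C_\Gamma\|v\|_{H^1(\Gamma)},\qquad v\in H^1(\Gamma).
\end{equation}

\subsection{Quantum Graphs}\label{ssec:quantum}

Fix $\kappa>0$. For $u\in L^\infty(\Gamma)$ and $v,w\in H^1(\Gamma)$, set
\[
\E_u(v,w):=\int_\Gamma e^u v'w'\,dx,\qquad \E_u(v):=\E_u(v,v),\qquad
\|v\|_u^2:=\kappa^2\|v\|_2^2+\E_u(v).
\]
The energy norm $\|\cdot\|_u$ is equivalent to the $H^1(\Gamma)$ norm. In
particular,
\begin{equation}\label{eq:norms}
\|v\|_2\le\kappa^{-1}\|v\|_u,\qquad
\|v\|_{H^1(\Gamma)}\le\max\{1,\kappa^{-1}\}\,e^{\|u\|_\infty/2}\,\|v\|_u .
\end{equation}
By the Riesz representation theorem, each $g\in L^2(\Gamma)$ determines a unique
$p\in H^1(\Gamma)$ with
\begin{equation}\label{eq:weak}
\kappa^2\langle p,v\rangle+\E_u(p,v)=\langle g,v\rangle
\qquad\text{for all }v\in H^1(\Gamma).
\end{equation}
This is the weak form of $\L_up=g$, where $\L_u:=\kappa^2-\nabla\cdot(e^u\nabla)$
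carries the \emph{standard Kirchhoff conditions}: $p$ is continuous and the
outgoing fluxes $e^up'$ sum to zero at each vertex. We write $p=\L_u^{-1}g$.

On $L^2(\Gamma)$, the operator $\L_u^{-1}$ is self-adjoint by the symmetry of
\eqref{eq:weak}, and it is injective and compact because $H^1(\Gamma)$ is dense
and compactly embedded. Hence $L^2(\Gamma)$ has an orthonormal basis of
eigenfunctions of $\L_u$. They lie in $H^1(\Gamma)$, and their eigenvalues are at
least $\kappa^2$ by \eqref{eq:weak}. Functions of $\L_u$ act diagonally in this
basis, so that
\begin{equation}\label{eq:powerbound}
\|\L_u^{-s}\|_{\op}\le\kappa^{-2s},\qquad s\ge0.
\end{equation}

\section{Inverse Problem Formulation}\label{sec:formulation}

Fix $\beta\ge1$ and $f\in L^2(\Gamma)$. The \emph{forward map} sends $u$ to the
solution of $\L_u^\beta p=f$:
\begin{equation}\label{eq:forward}
\F:L^\infty(\Gamma)\to H^1(\Gamma),\qquad
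\F(u):=\L_u^{-\beta}f=\L_u^{-1}\bigl(\L_u^{1-\beta}f\bigr).
\end{equation}
The last expression presents the fractional problem as an elliptic problem whose
source depends on $u$.

\begin{dataassumption}\label{ass:data}
The data are $y=\G(u)+\eta\in\R^m$, where $\eta\sim\mathcal N(0,\Sigma)$ with
$\Sigma$ positive definite, and the \emph{forward model} is
$\G(u):=\bigl(l_1(\F(u)),\dots,l_m(\F(u))\bigr)^\top$ with
$l_1,\dots,l_m\in H^{-1}(\Gamma)$.
\end{dataassumption}

Point evaluations are admissible observations by \eqref{eq:sobolev}.

\subsection{Prior Distribution}\label{ssec:prior}

The prior $\mu_0$ may be any Borel probability measure on $H^1(\Gamma)$. The one
used in \cite{BLS} is defined as follows. Let $a_{\rm ref}$ be positive and
Lipschitz on $\Gamma$, and let $\kappa_{\rm ref}\in L^\infty(\Gamma)$ have positive
essential infimum. The inner product
\[
\mathfrak b(v,w):=\int_\Gamma\bigl(\kappa_{\rm ref}^2\,vw+a_{\rm ref}\,v'w'\bigr)\,dx
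\]
induces an equivalent norm on $H^1(\Gamma)$. As in Subsection~\ref{ssec:quantum},
it defines the operator $\kappa_{\rm ref}^2-\nabla\cdot(a_{\rm ref}\nabla)$, with
eigenvalues $0<\nu_1\le\nu_2\le\cdots$ and $L^2$-orthonormal eigenfunctions
$\psi_j$. The \emph{Whittle--Mat\'ern prior} of order $\alpha$ is the law of
\begin{equation}\label{eq:KL}
u=\sum_{j\ge1}\nu_j^{-\alpha}\xi_j\psi_j,
\qquad \xi_j\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1).
\end{equation}
The next fact is known from \cite{BKKS}; we include an elementary proof.

\begin{proposition}[Regularity of the Prior]\label{prop:prior}
If $\alpha>3/4$, then \eqref{eq:KL} converges almost surely in $H^1(\Gamma)$, so
its law is a Borel probability measure on $H^1(\Gamma)$.
\end{proposition}

\begin{proof}
The functions $\nu_j^{-1/2}\psi_j$ are $\mathfrak b$-orthonormal, so we need
$\sum_j\nu_j^{1-2\alpha}\xi_j^2<\infty$ almost surely. This sum has finite
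expectation provided that $\nu_j\ge cj^2$ for some $c>0$.

To prove this bound, let $\ell:=\max_e\ell_e$ and cut each edge into $n$ equal
intervals. By counting dimensions, some nonzero
$v\in\operatorname{span}\{\psi_1,\dots,\psi_{n|E|+1}\}$ vanishes at all $n|E|$
midpoints. On each interval $I$, the Cauchy--Schwarz inequality gives
$\int_Iv^2\le|I|^2\int_I(v')^2$. Hence
\[
\nu_{n|E|+1}\|v\|_2^2\ \ge\ \mathfrak b(v,v)\ \ge\
\bigl(\min_\Gamma a_{\rm ref}\bigr)\,\frac{n^2}{\ell^2}\,\|v\|_2^2 .
\]
Since $n\ge1$ is arbitrary and $(\nu_j)$ is positive and nondecreasing, the bound
follows.
\end{proof}

\subsection{Likelihood Function}

Under Data Assumption~\ref{ass:data}, the likelihood is proportional to
$e^{-\Phi(u;y)}$, with potential
\[
\Phi(u;y):=\tfrac12\|y-\G(u)\|_{\Sigma^{-1}}^2,\qquad
\|z\|_{\Sigma^{-1}}:=\|\Sigma^{-1/2}z\|.
\]

\subsection{Posterior Distribution}

The posterior $\mu^y$ is specified by Bayes' formula,
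\begin{equation}\label{eq:posterior}
\frac{d\mu^y}{d\mu_0}(u)=\frac{e^{-\Phi(u;y)}}{Z(y)},\qquad
Z(y):=\int_{H^1(\Gamma)}e^{-\Phi(u;y)}\,d\mu_0(u).
\end{equation}
We show next that this formula defines a probability measure that is stable in
$y$.

\section{Well-posedness Theory}\label{sec:theory}

The main result is Theorem~\ref{thm:main}. Of the forward map it needs only
continuity, which is proved in Lemmas~\ref{lem:energy} and~\ref{lem:continuity}.
The quantitative Theorems~\ref{thm:map} and~\ref{thm:model} follow instead from
Lemmas~\ref{lem:energy} and~\ref{lem:powers}.

\subsection{Main Results}

We begin with the bounds on the forward map, whose proof is given in
Subsection~\ref{ssec:stability}.

\begin{theorem}[Stability of the Forward Map]\label{thm:map}
Let $\Gamma$ be a compact metric graph, $\kappa>0$, $\beta\ge1$, and
$f\in L^2(\Gamma)$. Set
$c(\beta):=\frac32\,C_\Gamma\max\{1,\kappa\}\,\kappa^{-2\beta}\|f\|_2$, and let $X$
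be $H^1(\Gamma)$ or $L^\infty(\Gamma)$. For all $u,u_1,u_2\in L^\infty(\Gamma)$,
with $M:=\max\{\|u_1\|_\infty,\|u_2\|_\infty\}$,
\begin{align}
\|\F(u)\|_X&\le c(\beta)\,e^{\|u\|_\infty/2},\label{eq:growth}\\
\|\F(u_1)-\F(u_2)\|_X&\le c(\beta)\,e^{3M/2}\,\|u_1-u_2\|_\infty.\label{eq:lip}
\end{align}
\end{theorem}

\begin{remark}[Dependence on $\beta$]\label{rem:beta}
Since $1/2\le\beta$ and $3/2\le\beta+2$, these bounds imply both inequalities of
\cite[Theorem~4.1]{BLS}, for every $\kappa>0$. That theorem further states that
the constant decreases in $\beta$. For $\kappa\ge1$, our $c(\beta)$ is
nonincreasing, and $c(\beta)+1/\beta$ is a strictly decreasing choice. For
$\kappa<1$, the statement is false: if $f\equiv1$, then
$\F(0)\equiv\kappa^{-2\beta}$, which is unbounded in $\beta$. Monotonicity in
$\beta$ plays no role in well-posedness.
\end{remark}

\begin{theorem}[Stability of the Forward Model]\label{thm:model}
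Under the hypotheses of Theorem~\ref{thm:map} and Data Assumption~\ref{ass:data},
with $C_l:=\sqrt m\,\max_j\|l_j\|_{H^{-1}(\Gamma)}$,
\[
\|\G(u)\|\le C_l\,c(\beta)\,e^{\|u\|_\infty/2},\qquad
\|\G(u_1)-\G(u_2)\|\le C_l\,c(\beta)\,e^{3M/2}\,\|u_1-u_2\|_\infty .
\]
\end{theorem}

\begin{proof}
The linear map $(l_1,\dots,l_m):H^1(\Gamma)\to\R^m$ has norm at most $C_l$.
Combine this with \eqref{eq:growth} and \eqref{eq:lip}.
\end{proof}

This recovers the bounds of \cite[Theorem~4.5]{BLS}. We now turn to the posterior.

\begin{definition}[Hellinger Distance]
If the probability measures $\mu$ and $\mu'$ have densities with respect to
$\mu_0$, their \emph{Hellinger distance} is
\[
d_H(\mu,\mu'):=\frac1{\sqrt2}\,
\biggl\|\sqrt{\frac{d\mu}{d\mu_0}}-\sqrt{\frac{d\mu'}{d\mu_0}}\biggr\|_{L^2(\mu_0)}.
\]
Any other dominating measure gives the same value.
\end{definition}

\begin{theorem}[Well-posedness of the Bayesian Inverse Problem]\label{thm:main}
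Let $\Gamma$ be a compact metric graph, $\kappa>0$, $\beta\ge1$, and
$f\in L^2(\Gamma)$, and let Data Assumption~\ref{ass:data} hold. Let $\mu_0$ be any
Borel probability measure on $H^1(\Gamma)$, for instance the Whittle--Mat\'ern
prior \eqref{eq:KL} with $\alpha>3/4$.

\smallskip\noindent\textbf{(i) Well-definedness.} For every $y\in\R^m$, formula
\eqref{eq:posterior} defines a probability measure $\mu^y$ on $H^1(\Gamma)$.

\smallskip\noindent\textbf{(ii) Stability with respect to the data.} For every
$r>0$, the number $Z_r:=\inf_{\|y\|\le r}Z(y)$ is positive, and
\[
d_H(\mu^y,\mu^{y'})\le\frac{\|\Sigma^{-1/2}\|_{\op}}{\sqrt{2Z_r}}\,\|y-y'\|
\qquad\text{whenever }\|y\|,\|y'\|\le r.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:continuity} below and \eqref{eq:sobolev}, $\G$ is continuous on
$H^1(\Gamma)$. Therefore
\[
h_y(u):=\exp\bigl(-\tfrac14\|y-\G(u)\|_{\Sigma^{-1}}^2\bigr)
\]
is a Borel function of $u$ with values in $(0,1]$. Writing $|\cdot|_0$ for the
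norm of $L^2(\mu_0)$, we get $Z(y)=|h_y|_0^2\in(0,1]$. This proves (i).

The function $t\mapsto e^{-t^2/4}$ is $\frac12$-Lipschitz, because
$|t|\le1+t^2/4\le e^{t^2/4}$. By the reverse triangle inequality,
$|h_y(u)-h_{y'}(u)|\le\frac12\|y-y'\|_{\Sigma^{-1}}$ for every $u$, whatever the
value of $\G(u)$. Hence
\begin{equation}\label{eq:root}
|h_y-h_{y'}|_0\le\tfrac12\|y-y'\|_{\Sigma^{-1}}.
\end{equation}
In particular the positive function $Z$ is continuous, so $Z_r>0$ by compactness.
Finally, $h_y/|h_y|_0$ is the square root of the posterior density. Adding and
subtracting $h_{y'}/|h_y|_0$ gives
\[
\sqrt2\,d_H(\mu^y,\mu^{y'})
=\biggl|\frac{h_y}{|h_y|_0}-\frac{h_{y'}}{|h_{y'}|_0}\biggr|_0
\le\frac{|h_y-h_{y'}|_0+\bigl|\,|h_{y'}|_0-|h_y|_0\bigr|}{|h_y|_0}
\le\frac{2\,|h_y-h_{y'}|_0}{\sqrt{Z_r}},
\]
and (ii) follows from \eqref{eq:root}.
\end{proof}

\subsection{Stability of the Forward Map}\label{ssec:stability}

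For $u_1,u_2\in L^\infty(\Gamma)$, put
\[
\rho:=2\sinh\bigl(\tfrac12\|u_1-u_2\|_\infty\bigr).
\]
Since $e^{u_1}-e^{u_2}=2\sinh\bigl(\frac{u_1-u_2}2\bigr)e^{u_1/2}e^{u_2/2}$, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:forms}
|\E_{u_1}(v,w)-\E_{u_2}(v,w)|\le\rho\,\E_{u_1}(v)^{1/2}\,\E_{u_2}(w)^{1/2},
\qquad v,w\in H^1(\Gamma).
\end{equation}
Every comparison of $\L_{u_1}$ with $\L_{u_2}$ below comes from this inequality.

\subsubsection{Elliptic Problem}

We let the coefficient and the source vary together.

\begin{lemma}[Energy Estimate]\label{lem:energy}
Let $K:=\max\{\kappa^{-1},\kappa^{-2}\}$. For $u_1,u_2\in L^\infty(\Gamma)$ and
$g_1,g_2\in L^2(\Gamma)$,
\[
\|\L_{u_1}^{-1}g_1-\L_{u_2}^{-1}g_2\|_{H^1(\Gamma)}
\le K\,e^{\|u_1\|_\infty/2}\bigl(\|g_1-g_2\|_2+\rho\,\|g_2\|_2\bigr).
\]
\end{lemma}

\begin{proof}
Let $p_i:=\L_{u_i}^{-1}g_i$ and $q:=p_1-p_2$. By \eqref{eq:weak},
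$\|p_2\|_{u_2}^2=\langle g_2,p_2\rangle$, so \eqref{eq:norms} gives
$\|p_2\|_{u_2}\le\kappa^{-1}\|g_2\|_2$. Test the equations for $p_1$ and $p_2$ with
$q$, subtract, and use \eqref{eq:forms}:
\begin{align*}
\|q\|_{u_1}^2
&=\langle g_1-g_2,q\rangle+\E_{u_2}(q,p_2)-\E_{u_1}(q,p_2)\\
&\le\|g_1-g_2\|_2\|q\|_2+\rho\,\|q\|_{u_1}\|p_2\|_{u_2}
\le\kappa^{-1}\bigl(\|g_1-g_2\|_2+\rho\,\|g_2\|_2\bigr)\|q\|_{u_1}.
\end{align*}
The second inequality in \eqref{eq:norms} finishes the proof.
\end{proof}

\subsubsection{Fractional Elliptic Problem}

In view of \eqref{eq:forward} and Lemma~\ref{lem:energy}, it remains to control
the source $\L_u^{1-\beta}f$, and only in $L^2(\Gamma)$. The next lemma completes
the proof of Theorem~\ref{thm:main}.

\begin{lemma}[Continuity]\label{lem:continuity}
For every $\beta\ge1$, the map $\F:L^\infty(\Gamma)\to H^1(\Gamma)$ is continuous.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:energy} with $g_1=g_2$, the map $u\mapsto\L_u^{-1}$ is continuous
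in operator norm. Hence so is $u\mapsto P(\L_u^{-1})$ for every polynomial $P$. The
eigenvalues of $\L_u^{-1}$ lie in $(0,\kappa^{-2}]$ for all $u$, so
\[
\sup_{u\in L^\infty(\Gamma)}\bigl\|\L_u^{1-\beta}-P(\L_u^{-1})\bigr\|_{\op}
\le\sup_{0<x\le\kappa^{-2}}|x^{\beta-1}-P(x)|.
\]
Since $\beta\ge1$, the Weierstrass theorem makes the right-hand side arbitrarily
small. Thus $u\mapsto\L_u^{1-\beta}$ is a uniform limit of continuous maps, and is
continuous. Now apply Lemma~\ref{lem:energy} with $g_i=\L_{u_i}^{1-\beta}f$ and let
$u_1\to u_2$.
\end{proof}

For Theorem~\ref{thm:map} we need a rate, which the heat flow provides.

\begin{lemma}[Comparison of Negative Powers]\label{lem:powers}
For $u_1,u_2\in L^\infty(\Gamma)$ and $s\ge0$,
\[
\|\L_{u_1}^{-s}-\L_{u_2}^{-s}\|_{\op}\le\tfrac12\,\rho\,\kappa^{-2s}.
\]
\end{lemma}

\begin{proof}
We may assume $s>0$. Put $A_i:=\L_{u_i}-\kappa^2$, and let $\phi_i$ be a finite
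linear combination of eigenfunctions of $A_i$ with $\|\phi_i\|_2=1$, for $i=1,2$.
Fix $t>0$ and define
\[
v(\tau):=e^{-(t-\tau)A_1}\phi_1,\qquad w(\tau):=e^{-\tau A_2}\phi_2,
\qquad 0\le\tau\le t.
\]
These are smooth curves in finite-dimensional subspaces of $H^1(\Gamma)$, with
$\partial_\tau v=A_1v$ and $\partial_\tau w=-A_2w$. By \eqref{eq:weak},
\[
\frac{d}{d\tau}\|v\|_2^2=2\E_{u_1}(v),\qquad
\frac{d}{d\tau}\|w\|_2^2=-2\E_{u_2}(w),\qquad
\frac{d}{d\tau}\langle v,w\rangle=\E_{u_1}(v,w)-\E_{u_2}(v,w).
\]
As $\|v(t)\|_2=\|w(0)\|_2=1$, the first two identities show that
$\int_0^t\E_{u_1}(v)\,d\tau$ and $\int_0^t\E_{u_2}(w)\,d\tau$ are at most $1/2$.
Integrating the third, and using \eqref{eq:forms} and Cauchy--Schwarz, we find
\begin{equation}\label{eq:heat}
\bigl|\langle\phi_1,e^{-tA_2}\phi_2\rangle-\langle e^{-tA_1}\phi_1,\phi_2\rangle\bigr|
\le\rho\int_0^t\E_{u_1}(v)^{1/2}\,\E_{u_2}(w)^{1/2}\,d\tau\le\frac\rho2 .
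\end{equation}
Let $\omega(t):=t^{s-1}e^{-\kappa^2t}\big/\int_0^\infty x^{s-1}e^{-x}\,dx$. A change
of variables gives
\[
\int_0^\infty e^{-t\lambda}\,\omega(t)\,dt=(\kappa^2+\lambda)^{-s},
\qquad\lambda\ge0.
\]
Thus $\omega$ has total mass $\kappa^{-2s}$, and
$\int_0^\infty e^{-tA_i}\phi_i\,\omega(t)\,dt=\L_{u_i}^{-s}\phi_i$, term by term in
a finite sum. Integrating \eqref{eq:heat} against $\omega$ and using
self-adjointness yields
\[
\bigl|\langle\phi_1,(\L_{u_2}^{-s}-\L_{u_1}^{-s})\phi_2\rangle\bigr|
\le\tfrac12\,\rho\,\kappa^{-2s}.
\]
Each $\phi_i$ ranges over a dense subset of the unit sphere of $L^2(\Gamma)$, so
the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:map}]
Let $g_i:=\L_{u_i}^{1-\beta}f$ and $B:=\kappa^{2-2\beta}\|f\|_2$. Then
$\|g_i\|_2\le B$ by \eqref{eq:powerbound}, and $\|g_1-g_2\|_2\le\rho B/2$ by
Lemma~\ref{lem:powers}. Applying Lemma~\ref{lem:energy} to the pairs $(g_1,0)$ and
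$(g_1,g_2)$ gives
\[
\|\F(u_1)\|_{H^1(\Gamma)}\le KB\,e^{\|u_1\|_\infty/2},\qquad
\|\F(u_1)-\F(u_2)\|_{H^1(\Gamma)}\le\tfrac32\,KB\,e^{M/2}\rho .
\]
Since $\sinh x\le xe^x$ for $x\ge0$, we have $\rho\le e^M\|u_1-u_2\|_\infty$. Also
$c(\beta)=\frac32C_\Gamma KB$ with $C_\Gamma\ge1$. This proves \eqref{eq:growth}
and \eqref{eq:lip} for $X=H^1(\Gamma)$ and, by \eqref{eq:sobolev}, for
$X=L^\infty(\Gamma)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For the inverse problem of Section~\ref{sec:formulation}, well-posedness in the
data follows from continuity of the forward map and the form of the Gaussian
likelihood, for any Borel prior on $H^1(\Gamma)$. Continuity takes one energy
estimate and polynomial approximation, and a comparison of heat flows makes it
quantitative. The geometry of the graph enters only through the embeddings of
$H^1(\Gamma)$ and the dimension count in Proposition~\ref{prop:prior}.

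Two extensions would need further arguments. (1)~For $\beta<1$, the operator
$\L_u^{1-\beta}$ is unbounded, so the reduction \eqref{eq:forward} to an elliptic
problem with $L^2$ source is not available for general $f$. (2)~For
infinite-dimensional data, the likelihood need not be bounded and balls in the
data space are not compact, whereas the proof of Theorem~\ref{thm:main} uses both
properties.

\begin{thebibliography}{99}

\bibitem{BK} G.~Berkolaiko and P.~Kuchment, \emph{Introduction to Quantum Graphs},
American Mathematical Society, 2013.

\bibitem{BKKS} D.~Bolin, M.~Kov\'acs, V.~Kumar, and A.~B. Simas, \emph{Regularity
and numerical approximation of fractional elliptic differential equations on
compact metric graphs}, Math. Comp., 93 (2024), pp.~2439--2472.

\bibitem{BLS} D.~Bolin, W.~Li, and D.~Sanz-Alonso, \emph{Elliptic Bayesian inverse
problems on metric graphs}, arXiv:2507.18951.

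\bibitem{BSW} D.~Bolin, A.~B. Simas, and J.~Wallin, \emph{Gaussian
Whittle--Mat\'ern fields on metric graphs}, Bernoulli, 30 (2024), pp.~1611--1639.

\bibitem{CHW} Y.~Chen, Y.~Hu, and Z.~Wang, \emph{Gradient and stability estimates
of heat kernels for fractional powers of elliptic operator}, arXiv:1705.11182.

\bibitem{CQHZ} Z.-Q. Chen, Z.~Qian, Y.~Hu, and W.~Zheng, \emph{Stability and
approximations of symmetric diffusion semigroups and kernels}, J. Funct. Anal., 152
(1998), pp.~255--280.

\bibitem{DS} M.~Dashti and A.~M. Stuart, \emph{Uncertainty quantification and weak
approximation of an elliptic inverse problem}, SIAM J. Numer. Anal., 49 (2011),
pp.~2524--2542.

\bibitem{GTSA} N.~Garc\'ia Trillos and D.~Sanz-Alonso, \emph{The Bayesian
formulation and well-posedness of fractional elliptic inverse problems}, Inverse
Problems, 33 (2017); arXiv:1611.05475.

\bibitem{LMW} S.~Lanthaler, S.~Mishra, and F.~Weber, \emph{On Bayesian data
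assimilation for PDEs with ill-posed forward problems}, Inverse Problems, 38
(2022); arXiv:2107.07593.

\bibitem{Latz} J.~Latz, \emph{On the well-posedness of Bayesian inverse problems},
SIAM/ASA J. Uncertain. Quantif., 8 (2020), pp.~451--482.

\bibitem{RS} M.~Reed and B.~Simon, \emph{Methods of Modern Mathematical Physics I:
Functional Analysis}, Academic Press, 1980.

\bibitem{Sprungk} B.~Sprungk, \emph{On the local Lipschitz stability of Bayesian
inverse problems}, Inverse Problems, 36 (2020); arXiv:1906.07120.

\bibitem{ST} P.~R. Stinga and J.~L. Torrea, \emph{Extension problem and Harnack's
inequality for some fractional operators}, Comm. Partial Differential Equations, 35
(2010), pp.~2092--2122.

\bibitem{Stuart} A.~M. Stuart, \emph{Inverse problems: a Bayesian perspective},
Acta Numer., 19 (2010), pp.~451--559.

\end{thebibliography}

\end{document}
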